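# Sparse Stabilization Control for Linear Continuous-time Mean-field Systems: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many agents of a linear stochastic mean-field population must be actuated at one time to stabilize it in the mean square sense. The noise may depend on the states, the controls and their averages. The controls are adapted and have no amplitude bound, and the set of actuated agents may change with the state.

Suppose that the coupled algebraic Riccati equation (ARE) of the mean-field limit has a positive definite solution. We prove that every sufficiently large population of $N$ agents can then be exponentially stabilized by actuating $O(\sqrt N)$ agents at a time. An example with three states per agent shows that this order cannot be lowered in general. Without coupling, two actuators suffice for every $N$, while one may fail. For the mean-field limit itself, solvability of the same ARE is necessary and sufficient for stabilization with any prescribed actuated fraction $\alpha>0$. The quadratic cost is $O(\alpha^{-2})$, which is also sharp in the worst case.

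The main tool is a short random pulse that contracts the moment of order $2/3$ of an agent's state. It is combined with a Lyapunov function built from this moment, the second moment and the mean.

## I. Introduction

This paper is concerned with large linear stochastic populations in which only a few agents can be actuated simultaneously. Such populations are commonly modeled by mean-field stochastic differential equations. Their linear quadratic theory was developed in [1] for a finite horizon and in [2], [3] for an infinite horizon. Qi and Zhang [4] characterized mean square stabilizability through a coupled ARE. Recently, Sun, Yuan and Zuo [5] showed that open-loop and closed-loop stabilizability coincide, and they gave spectral tests.

In all of these works the controller may act on every agent at every instant. An operator of a large population often has far fewer actuators than agents. It is therefore natural to ask how much actuation the Riccati condition really requires.

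For deterministic alignment and transport models, control of one agent at a time, or of a small part of the mass, was studied in [6]–[8]. Constraints of the same type occur in restless bandits [9] and in the scheduling of networked control loops [10]. For a deterministic linear population the question is easy. Serving each agent for a fraction $\alpha$ of the time, in rapid rotation and with the gain divided by $\alpha$, approximates full actuation.

Control-dependent noise defeats this method, because its variance is then also divided by $\alpha$. Such noise is known to limit stabilizability [11]; see [12] for sampled measurements. In Section IV we exhibit scalar populations for which every fixed timetable needs nearly one actuator per agent. We know of no earlier general result on sparse stabilization in this setting.

The results below concern adapted controls without amplitude bounds, with the actuated agents selected according to the state.

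1. If the coupled ARE of [4], with identity weights, has a positive definite solution, then $O(\sqrt N)$ actuators stabilize $N$ agents for all large $N$ (Theorem 1). No controllability, rank or weak coupling condition is added.
2. Some systems satisfying this condition need at least a constant multiple of $\sqrt N$ actuators, even to keep the second moment bounded (Theorem 2).
3. This growth is caused by the coupling. For uncoupled stabilizable agents two actuators always suffice, and two is the best universal number (Theorem 3).
4. In the mean-field limit, the ARE condition is equivalent to stabilizability with an arbitrarily small actuated fraction $\alpha$. The worst-case order of the cost is $\alpha^{-2}$ (Theorem 4).

Section II treats finite populations and Section III treats the mean-field system. Two examples are given in Section IV, and Section V concludes. The proofs are in the Appendices.

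**Notations.** A prime denotes transposition, $\mathcal I_F$ is the indicator of $F$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega,\mathcal P)$. We write $E_t=E[\,\cdot\,|\mathcal F_t]$, and $\langle M\rangle$ is the quadratic variation of $M$. For $X=(x^1,\dots,x^N)$, let
$$\bar x=\frac1N\sum_i x^i,\qquad |X|_N^2=\frac1N\sum_i|x^i|^2 .$$
Finally, $\hat A=A+\bar A$, and $\hat B,\hat C,\hat D$ are defined likewise.

## II. Sparse Stabilization of Finite Populations

### A. Problem Formulation

Consider $N$ agents with states $x^i_t\in\mathbb R^n$ and controls $u^i_t\in\mathbb R^m$:
$$
\begin{aligned}
dx^i_t={}&(Ax^i_t+\bar A\bar x_t+Bu^i_t+\bar B\bar u_t)\,dt\\
&+(Cx^i_t+\bar C\bar x_t+Du^i_t+\bar D\bar u_t)\,dW^i_t .
\end{aligned}\tag{1}
$$
The coefficients are known constant matrices and the initial state $X_0$ is deterministic. The $W^i$ are independent scalar Brownian motions, with augmented filtration $\{\mathcal F_t\}$.

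A control $U=(u^1,\dots,u^N)$ is admissible if it is progressively measurable and $E\int_0^t|U_s|_N^2ds<\infty$ for all $t$. Its cost is
$$J_N=E\int_0^\infty\big(|X_t|_N^2+|U_t|_N^2\big)dt. \tag{2}$$

**Definition 1.** An admissible control is *$k$-sparse* if, for almost every $(t,\omega)$, at most $k$ of the vectors $u^1_t,\dots,u^N_t$ are nonzero.

The coupled ARE of [4] with identity weights reads
$$0=I+PA+A'P+C'PC-M_1'\Upsilon_1^{-1}M_1, \tag{3}$$
$$0=I+\Pi\hat A+\hat A'\Pi+\hat C'P\hat C-M_2'\Upsilon_2^{-1}M_2, \tag{4}$$
where $\Pi$ is the matrix $P+\bar P$ of [4] and
$$
\begin{aligned}
\Upsilon_1&=I+D'PD, & M_1&=B'P+D'PC,\\
\Upsilon_2&=I+\hat D'P\hat D, & M_2&=\hat B'\Pi+\hat D'P\hat C .
\end{aligned}
$$

**Assumption 1.** The coupled ARE (3)–(4) has a solution with $P>0$ and $\Pi>0$.

By [4, Theorem 4] and [5, Proposition 3.5], Assumption 1 holds if and only if there are gains $K,\hat K$ with the following two properties. The matrix $\hat{\mathbf A}=\hat A+\hat B\hat K$ is Hurwitz, and the equation $dx=\mathbf Ax\,dt+\mathbf Cx\,dW$, where $\mathbf A=A+BK$ and $\mathbf C=C+DK$, is mean square stable.

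Under Assumption 1 we take $K=-\Upsilon_1^{-1}M_1$ and $\hat K=-\Upsilon_2^{-1}M_2$. We also use state coordinates in which $x'Px=|x|^2$, which affects only the constants in our results. Then (3)–(4) give some $\lambda>0$ with
$$\mathbf A+\mathbf A'+\mathbf C'\mathbf C\le-\lambda I,\qquad \hat{\mathbf A}'\Pi+\Pi\hat{\mathbf A}\le-\lambda\Pi. \tag{5}$$

**Problem 1.** Under Assumption 1, determine how large $k$ must be, in terms of $N$, for $k$-sparse controls to stabilize (1) in the mean square sense.

### B. A Contracting Pulse

We begin with an isolated agent,
$$d\eta_t=(A\eta_t+Bv_t)dt+(C\eta_t+Dv_t)dW_t, \tag{6}$$
on a period $[0,T]$ with $T=h+h^2$. For a state process and a control process, put
$$\mathcal E(\eta,v)=E\sup_{t\le T}|\eta_t|^2+E\int_0^T|v_t|^2dt .$$

Given $\Lambda\ge1$ and a window $[t_0,t_0+2\tau]\subset[h,T]$, let $t_1=t_0+\tau$ and
$$\varsigma=\inf\Big\{s\ge0:\ \frac h\tau(W_{t_1}-W_{t_0})+\frac\Lambda{\tau^2}(W_{t_1+s}-W_{t_1})=W_h\Big\}.$$
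The *pulse* in this window is the adapted scalar process
$$
\phi_t=\begin{cases}
h/\tau, & t_0\le t<t_1,\\
\Lambda/\tau^2, & t_1\le t<t_1+\min(\varsigma,\tau),\\
0, & \text{otherwise.}
\end{cases}\tag{7}
$$

The first stage has the same time integral as a unit input held on $[0,h]$. The second stage tries to bring $\int\phi\,dW$ to $W_h$, the stochastic integral of that input. Running a stochastic integral until it meets a target is a classical device; see Dudley [13]. What matters here is its exact price.

**Lemma 1.** Under Assumption 1, there exist $h\in(0,1/2]$, $\Lambda\ge1$, $\tau_0\in(0,h^2/4]$, $\theta\in(0,1)$ and $c>0$ such that the following hold for every deterministic $\eta_0$.

1) If $v_t=K\eta_t\,\mathcal I_{\{t<h\}}$, then
$$E|\eta_T|^2\le\theta^3|\eta_0|^2,\qquad \mathcal E(\eta,v)\le c|\eta_0|^2. \tag{8}$$

2) If $v_t=\phi_tK\eta_0$, for any window with $0<\tau\le\tau_0$, then
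$$E|\eta_T|^{2/3}\le\theta|\eta_0|^{2/3},\qquad \mathcal E(\eta,v)\le c\,\tau^{-2}|\eta_0|^2. \tag{9}$$

*Proof.* See Appendix A. ∎

By Jensen's inequality, the first bound in (9) also holds in case 1). Thus the moment of order $2/3$ contracts under both controls.

### C. Solution to Problem 1

We describe the controller on $[0,T]$. It is restarted from the current state at every multiple of $T$, and it is zero if that state is zero. Define
$$\rho_i=\frac{k\,|x_0^i|^{2/3}}{\sum_j|x_0^j|^{2/3}},\qquad \mathcal L=\{i:\rho_i>4\}. \tag{10}$$
Let $\eta^i$ solve (6) with noise $W^i$, initial state $x^i_0$ and a nominal control $v^i$ chosen as follows.

- For $i\in\mathcal L$, take $v^i_t=K\eta^i_t\,\mathcal I_{\{t<h\}}$.
- For $i\notin\mathcal L$ with $x_0^i\ne0$, take $v^i_t=\phi^i_tKx^i_0$, where $\phi^i$ is the pulse with $\tau_i=\tau_0\rho_i/4$. The windows are laid end to end from time $h$. Whenever the next window would extend beyond $T$, a new pass is started at time $h$.
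- If $x_0^i=0$, take $v^i=0$.

Let $k'=\lceil\varepsilon k\rceil$, where $\varepsilon\in(0,1/4]$ is fixed in Appendix B. The control applied to (1) is
$$u^i_t=v^i_t+\mathcal I_{\{i\le k'\}}\,w_t,\qquad w_t=\frac1{k'}\Big(N\hat K\bar x_t-\sum_jv^j_t\Big). \tag{11}$$
The correction $w$ enforces $\bar u_t=\hat K\bar x_t$.

**Theorem 1.** Under Assumption 1, there exist $c_0,c_1,r>0$, depending only on the coefficient matrices, with the following property. Whenever
$$c_0\sqrt N\le k\le N,$$
the controller (11) is $k$-sparse, and for every $X_0$ and $t\ge0$,
$$E|X_t|_N^2\le c_1\Big(\frac Nk\Big)^2e^{-rt}|X_0|_N^2,\qquad J_N\le c_1\Big(\frac Nk\Big)^2|X_0|_N^2. \tag{12}$$
Moreover, $k$-sparse controls achieve (12) for any prescribed $r>0$ such that Assumption 1 holds with $A+\frac r2I$ in place of $A$. The constants $c_0,c_1$ then depend also on $r$.

*Proof.* See Appendix B. ∎

To show that the square root is necessary, consider agents with state $x=(\xi,y,z)'$ and control $u=(f,g)'$:
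$$
\begin{cases}
d\xi^i_t=(2\xi^i_t+f^i_t+\bar z_t)\,dt,\\
dy^i_t=(y^i_t+g^i_t)\,dt+f^i_t\,dW^i_t,\\
dz^i_t=-z^i_t\,dt+g^i_t\,dW^i_t .
\end{cases}\tag{13}
$$

**Theorem 2.** System (13) satisfies Assumption 1. There is a numerical constant $c_2>0$ such that, if $k<c_2\sqrt N$ and $y^i_0\ne0$ for some $i$, then every $k$-sparse control gives
$$\sup_{t\ge0}E|X_t|_N^2=\infty .$$

*Proof.* See Appendix C. ∎

**Theorem 3.** Let $\bar A,\bar B,\bar C,\bar D$ vanish and let Assumption 1 hold. For every $N$ and $X_0$ there is a $2$-sparse control for which $J_N<\infty$ and $E|X_t|_N^2$ decays exponentially. The statement becomes false if $2$ is replaced by $1$.

*Proof.* See Appendix D and Example 2. ∎

**Remark 1.** The exponent $1/2$ can be understood informally as follows. Let $\alpha=k/N$, and suppose that a disturbance in the average has reached all agents.

- Correcting it in windows of length of order $\alpha$ multiplies its variance by $\alpha^{-1}$.
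- Concentrating the resulting noise on a fraction $\alpha$ of the agents, who can then be served regularly, costs a second factor $\alpha^{-1}$.
- A fraction $1/N$ of this variance returns to the average.

The loop gain is therefore of order $1/(N\alpha^2)=N/k^2$.

**Remark 2.** Giving priority to large deviations is familiar from [6] and [10]. The additional ingredients here are the pulse (7), the allocation of time in proportion to $|x^i|^{2/3}$, and the concentrated correction in (11). The controller is centralized and uses large amplitudes. It depends on the past of the noise, as the admissible controls of [1]–[5] may.

## III. Sparse Stabilization of the Mean-field System

### A. Problem Formulation

The mean-field system studied in [4] is
$$
\begin{aligned}
dx_t={}&(Ax_t+\bar AEx_t+Bu_t+\bar BEu_t)\,dt\\
&+(Cx_t+\bar CEx_t+Du_t+\bar DEu_t)\,dW_t .
\end{aligned}\tag{14}
$$
Here $x_0$ is square integrable and independent of $W$, and $\{\mathcal F_t\}$ is the augmented filtration generated by $x_0$ and $W$. Admissibility is defined as before, and
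$$J=E\int_0^\infty(|x_t|^2+|u_t|^2)dt .$$
The probability $\mathcal P(u_t\neq0)$ is the fraction of the population actuated at time $t$.

**Definition 2.** Let $\alpha\in(0,1]$. System (14) is *$\alpha$-stabilizable* if, for every such random $x_0$, some admissible control satisfies $J<\infty$ and $\mathcal P(u_t\ne0)\le\alpha$ for almost every $t$.

For $\alpha=1$ this is open-loop $L^2$-stabilizability. It implies stabilizability by constant feedback [5, Theorem 4.2], and hence Assumption 1 [4, Theorem 4].

**Problem 2.** Characterize $\alpha$-stabilizability, and find the growth of the cost as $\alpha\to0$.

### B. Solution to Problem 2

**Theorem 4.** For each $\alpha\in(0,1]$, system (14) is $\alpha$-stabilizable if and only if the coupled ARE (3)–(4) has a positive definite solution.

In this case there exist $c_3,r>0$, independent of $\alpha$ and $x_0$, such that some admissible control satisfies
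$$
\begin{gathered}
\mathcal P(u_t\ne0)\le\alpha e^{-rt},\\
E|x_t|^2\le c_3\alpha^{-2}e^{-rt}E|x_0|^2,\qquad J\le c_3\alpha^{-2}E|x_0|^2 .
\end{gathered}\tag{15}
$$

The order of the cost cannot be improved in general. For the mean-field version of (13) with $x_0=(1,0,0)'$, every admissible control with $\mathcal P(u_t\neq0)\le\alpha$ for almost every $t$ has $J\ge c_4\alpha^{-2}$, where $c_4>0$ is a numerical constant.

*Proof.* See Appendix E. ∎

**Remark 3.** By (15), the expected total time during which an agent is actuated, over the whole infinite horizon, is at most $\alpha/r$. It can thus be made arbitrarily small.

## IV. Examples

**Example 1** (a fixed timetable needs order $N$ actuators). Consider the uncoupled scalar agents
$$dx^i=(\beta x^i+u^i)dt+u^idW^i,\qquad x^i_0=1,\qquad 0<\beta<\tfrac12 .$$
The gains $K=\hat K=-1$ show that Assumption 1 holds.

Suppose that $u^i_t$ vanishes whenever $\chi^i(t)=0$, where the $\chi^i$ are deterministic $\{0,1\}$-valued functions with $\sum_i\chi^i\le k$. Put
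$$Z^i_t=\exp\Big(-\int_0^t\chi^idW^i-\frac12\int_0^t\chi^ids\Big).$$
Itô's formula gives $E(x^i_tZ^i_t)=e^{\beta t}$, and $E(Z^i_t)^2=\exp\int_0^t\chi^ids$. The Cauchy–Schwarz and Jensen inequalities then yield
$$E|X_t|_N^2\ge\frac1N\sum_i\exp\Big(2\beta t-\int_0^t\chi^ids\Big)\ge e^{(2\beta-k/N)t}.$$
For $\beta=0.49$, every fixed timetable needs more than $0.98N$ actuators. By Theorem 3, two actuators suffice when they are assigned according to the state.

**Example 2** (one actuator may fail). Identify $\mathbb R^2$ with $\mathbb C$, let $\mathrm i=\sqrt{-1}$, and consider $N\ge2$ agents
$$dx^j=\big(\tfrac13x^j+\mathrm iu^j\big)dt+u^jdW^j,\qquad x^j_0=1 .$$
The feedback $u^j=\mathrm ix^j$ gives $E|x^j_t|^2=e^{-t/3}$, so Assumption 1 holds.

For an arbitrary $1$-sparse control, put $\chi^j_t=\mathcal I_{\{u^j_t\ne0\}}$ and
$$Z^j_t=\exp\Big(-\mathrm i\int_0^t\chi^jdW^j+\frac12\int_0^t\chi^jds\Big).$$
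Then $dZ^j=-\mathrm i\chi^jZ^jdW^j$. Hence $e^{-t/3}x^j_tZ^j_t$ is a local martingale driven by $W^j$, and the product of these processes for $j=1,2$ is again a local martingale.

Since $\chi^1+\chi^2\le1$, we have $|Z^1_tZ^2_t|\le e^{t/2}$. The product therefore has an integrable supremum on bounded intervals and is a martingale. It follows that
$$e^{2t/3}=E(x^1_tx^2_tZ^1_tZ^2_t)\le e^{t/2}E|x^1_tx^2_t| .$$
Thus $E(|x^1_t|^2+|x^2_t|^2)\ge2e^{t/6}$.

## V. Conclusions

The Riccati condition for mean-field stabilization guarantees much more than stabilization with full actuation. With adapted controls of unrestricted amplitude, it allows a large population to be stabilized by $O(\sqrt N)$ actuators. It also allows the limiting system to be stabilized with any positive actuated fraction $\alpha$, at cost $O(\alpha^{-2})$. Both orders are sharp in the worst case. The least number of actuators for a given coupled system, and the effect of amplitude bounds, are not determined here.

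## Appendix A: Proof of Lemma 1

In all appendices, $c$ denotes a constant that may change from line to line. It depends only on the coefficient matrices and on design parameters that have already been fixed. It never depends on $N$, $k$, $\alpha$, $\tau$, $t_0$ or the initial state.

We repeatedly use the following standard consequence of the Doob and Gronwall inequalities (cf. [14]). If $d\chi=(A\chi+\beta_t)dt+(C\chi+\sigma_t)dW$ on an interval of length at most one, with initial value $\chi_0$, then
$$E\sup_t|\chi_t|^2\le cE\Big[|\chi_0|^2+\Big(\int|\beta_t|dt\Big)^2+\int|\sigma_t|^2dt\Big]. \tag{16}$$

In case 1), inequality (5) gives $E|\eta_T|^2\le e^{-\lambda h+ch^2}|\eta_0|^2$, which is a contraction for small $h$. The bound on $\mathcal E$ follows from (5) and (16).

For case 2), assume $|\eta_0|=1$ and put $e=K\eta_0$. Let $G_t=0$ for $t<t_0$, and
$$G_t=\int_{t_0}^t\phi\,dW-W_h\qquad(t\ge t_0).$$
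For $t\in[t_0,t_1]$ we have $EG_t^2\le h+h^2/\tau$. Hence
$$EG_{t_1}^2\le\frac1\tau,\qquad \int_{t_0}^{t_1}EG_t^2\,dt\le2h^2. \tag{17}$$

*Step 1: energy of the pulse.* By the reflection principle, a Brownian motion avoids a level $l$ up to time $s$ with probability at most $|l|/\sqrt s$. Conditioning on $\mathcal F_{t_1}$ gives
$$\mathcal P(\varsigma>s)\le\frac{\tau^2E|G_{t_1}|}{\Lambda\sqrt s}\le\frac{\tau^{3/2}}{\Lambda\sqrt s}. \tag{18}$$
Therefore, for $s\le\tau$,
$$E\int_{t_1}^{t_1+s}\phi_t^2dt=\Lambda^2\tau^{-4}E\min(\varsigma,s)\le2\Lambda\tau^{-5/2}\sqrt s. \tag{19}$$
In particular $E\int_0^T\phi_t^2dt\le3\Lambda\tau^{-2}$, and (16) yields
$$\mathcal E(\eta,v)\le c\Lambda\tau^{-2}. \tag{20}$$

*Step 2: the contracting part.* The process $\chi=\eta-De\,G$ starts at $\eta_0$ and jumps by $De\,W_h$ at time $t_0$. Apart from this jump, it satisfies
$$d\chi=(A\chi+Be\,\phi+ADe\,G)dt+(C\chi+CDe\,G)dW. \tag{21}$$
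Let $\zeta$ have the same initial value and jump, and solve (21) with the terms containing $\phi$ and $G$ kept only on $[t_0,t_1)$. Applying (16) to $\zeta-\eta_0$ and using (17), we obtain
$$\sup_{t\le T}E|\zeta_t-\eta_0|^2\le ch .$$
Moreover,
$$
\begin{aligned}
\zeta_T-\eta_0={}&\int_0^TA\zeta\,dt+hBe+\int_{t_0}^{t_1}ADe\,G\,dt\\
&+\int_0^TC\zeta\,dW+De\,W_h+\int_{t_0}^{t_1}CDe\,G\,dW .
\end{aligned}
$$
Recall that $T-h=h^2$ and $\tau\le h^2$. The first line on the right differs from $h\mathbf A\eta_0$ by at most $ch^{3/2}$ in $L^2$. The second line has mean zero and differs from $\mathbf C\eta_0W_h$ by at most $ch$ in $L^2$. Consequently,
$$E|\zeta_T|^2\le1+h\,\eta_0'(\mathbf A+\mathbf A'+\mathbf C'\mathbf C)\eta_0+ch^{3/2}.$$
By (5), we can fix $h$ so small that case 1) is a contraction and
$$E|\zeta_T|^2\le1-\lambda h/2. \tag{22}$$

*Step 3: the remainder.* For $s\in\{\tau^2,\tau\}$, let $\chi^{(s)}$ solve (21) from zero, without the jump, and with the terms containing $\phi$ and $G$ kept only on $[t_1,t_1+s]$. On this interval, (17) and (19) give $EG_t^2\le3\Lambda\tau^{-5/2}\sqrt s$. By (16), (19) and the Cauchy–Schwarz inequality,
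$$E|\chi^{(s)}_T|^2\le c\Lambda\tau^{-5/2}s^{3/2}. \tag{23}$$
On the $\mathcal F_{t_1+s}$-measurable event $\{\varsigma\le s\}$, both $\phi$ and $G$ vanish after time $t_1+s$. Hence $\eta_T-\zeta_T=\chi_T^{(s)}$ on this event.

Split $\Omega$ into the events $\{\varsigma\le\tau^2\}$, $\{\tau^2<\varsigma\le\tau\}$ and $\{\varsigma>\tau\}$. On each of them apply Hölder's inequality,
$$E\big(|Y|^{2/3}\mathcal I_F\big)\le(E|Y|^2)^{1/3}\,\mathcal P(F)^{2/3}.$$
Use (23) for the first two events, (20) and (22) for the third, and (18) for the probabilities. This gives
$$
\begin{aligned}
E|\eta_T-\zeta_T|^{2/3}
&\le c\Big[(\Lambda\sqrt\tau)^{1/3}+\Big(\frac\Lambda\tau\Big)^{1/3}\Big(\frac{\sqrt\tau}\Lambda\Big)^{2/3}+\Big(\frac\Lambda{\tau^2}\Big)^{1/3}\Big(\frac\tau\Lambda\Big)^{2/3}\Big]\\
&\le c\big(\Lambda^{1/3}\tau^{1/6}+\Lambda^{-1/3}\big).
\end{aligned}
$$
Since $|\cdot|^{2/3}$ is subadditive, (22) implies
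$$E|\eta_T|^{2/3}\le(1-\lambda h/2)^{1/3}+c\big(\Lambda^{1/3}\tau^{1/6}+\Lambda^{-1/3}\big).$$
Choose $\Lambda$ large and then $\tau_0$ small. Together with (20), this proves (9). ∎

## Appendix B: Proof of Theorem 1

Enlarge $\theta<1$ if necessary so that $\theta^3\ge e^{-\lambda T}$. Put
$$\alpha=k/N,\qquad \delta=\sqrt N/k .$$
We require $\delta\le\delta_0$ for a sufficiently small constant $\delta_0\le1$, and take $c_0=1/\delta_0$. Since $k\le N$, we have $k^{-1/2}\le\delta$. We may thus assume $k\ge1/\varepsilon$, so that $\varepsilon k\le k'\le2\varepsilon k$.

Define
$$a(X)=\Big(\frac1N\sum_i|x^i|^{2/3}\Big)^{3/2},\qquad b(X)=\alpha|X|_N,\qquad q(X)=(\bar x'\Pi\bar x)^{1/2}.$$
We write $a,b,q$ for the values at $X_0\neq0$ and $a_T,b_T,q_T$ for those at $X_T$. With $L=\alpha^{-3/2}a$, definition (10) gives
$$|x^i_0|=L\rho_i^{3/2},\qquad \sum_i\rho_i=k .$$
On $[0,T]$, the closed loop is a linear equation with square integrable inputs. It has a unique solution, and $\mu=\sup_{t\le T}\|\bar x_t\|_2$ is finite.

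*Step 1: sparsity.* The set $\mathcal L$ has at most $k/4$ elements, and their nominal controls vanish from time $h$ on.

Each window has length at most $h^2/2$, and the total length of the windows is at most $kh^2/8$. Every pass except the last covers more than $h^2/2$, so there are at most $k/4+1$ passes. At most $k/4+1+k'\le k$ agents are therefore actuated at any time.

*Step 2: the nominal agents.* Lemma 1 gives
$$
\begin{aligned}
\sum_{i\notin\mathcal L}\mathcal E(\eta^i,v^i)&\le cL^2\sum_i\rho_i=ckL^2=cN\alpha^{-2}a^2,\\
\sum_{i\in\mathcal L}\mathcal E(\eta^i,v^i)&\le cN\alpha^{-2}b^2 .
\end{aligned}\tag{24}
$$
The variables $Y_i=|\eta^i_T|^{2/3}$ are independent, and $EY_i\le\theta|x^i_0|^{2/3}$. The Marcinkiewicz–Zygmund inequality [15] and Hölder's inequality yield
$$\Big\|\frac1N\sum_i(Y_i-EY_i)\Big\|_3\le cN^{-1/2}\Big(\frac1N\sum_iEY_i^3\Big)^{1/3}.$$
Using (24) and $N^{-1/2}\alpha^{-2/3}\le\delta$, we obtain
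$$\Big\|\frac1N\sum_i|\eta^i_T|^{2/3}\Big\|_3\le\theta a^{2/3}+c\delta(a+b)^{2/3}. \tag{25}$$

*Step 3: size of the correction.* At most $k$ pulses are active at once. By the Cauchy–Schwarz inequality and (24),
$$E\int_0^T\Big|\sum_{i\notin\mathcal L}v^i_t\Big|^2dt\le ck^2L^2 .$$
For $i\in\mathcal L$ and $t<h$, the $v^i_t$ are independent with means $Ke^{\mathbf At}x^i_0$. Hence
$$E\Big|\sum_{i\in\mathcal L}v^i_t\Big|^2\le c\Big|\sum_{i\in\mathcal L}x^i_0\Big|^2+cN\alpha^{-2}b^2 .$$
The sum of the large initial states is controlled by the average and the small states. Indeed, $\rho_i^{3/2}\le2\rho_i$ for $i\notin\mathcal L$, so
$$\Big|\sum_{i\in\mathcal L}x^i_0\Big|\le N|\bar x_0|+\sum_{i\notin\mathcal L}|x^i_0|\le N\mu+2kL .$$
Put $\varpi=\alpha^{3/2}\big(E\int_0^T|w_t|^2dt\big)^{1/2}$. The last three estimates and (11) give
$$\varpi\le\frac{c\,\alpha^{3/2}}{\varepsilon k}\Big(kL+N\mu+\frac{\sqrt N\,b}\alpha\Big)\le\frac c\varepsilon(a+\mu+\delta b), \tag{26}$$
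where $c$ is independent of $\varepsilon$.

*Step 4: the actual agents.* Since $\bar u=\hat K\bar x$, the difference $e^i=x^i-\eta^i$ starts at zero and satisfies
$$
\begin{aligned}
de^i={}&\big[Ae^i+(\bar A+\bar B\hat K)\bar x+\mathcal I_{\{i\le k'\}}Bw\big]dt\\
&+\big[Ce^i+(\bar C+\bar D\hat K)\bar x+\mathcal I_{\{i\le k'\}}Dw\big]dW^i .
\end{aligned}
$$
By (16),
$$\mathcal E(e^i,u^i-v^i)\le c\big(\mu^2+\mathcal I_{\{i\le k'\}}\alpha^{-3}\varpi^2\big). \tag{27}$$
Recall that $k'/N\le2\varepsilon\alpha$. Minkowski's inequality, (27) and (26) now give
$$
\begin{aligned}
\Big\|\frac1N\sum_i|e^i_T|^{2/3}\Big\|_3&\le\frac1N\sum_i\|e^i_T\|_2^{2/3}\le c\big(\mu^{2/3}+\varepsilon\varpi^{2/3}\big)\\
&\le c\varepsilon^{1/3}a^{2/3}+c(\mu+\delta b)^{2/3},
\end{aligned}
$$
again with $c$ independent of $\varepsilon$.

Fix $\varepsilon$ so that $c\varepsilon^{1/3}\le(1-\theta)/2$, and put $\theta_1=(1+\theta)/2$. From now on, constants may depend on $\varepsilon$. Adding (25), we find
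$$\|a_T^{2/3}\|_3\le\theta_1a^{2/3}+c\mu^{2/3}+c\delta^{2/3}(a+b)^{2/3}. \tag{28}$$
Next apply (8) to the agents in $\mathcal L$, (24) to the other agents, and (26)–(27) to the differences. The triangle inequality gives
$$\|b_T\|_2\le\theta^{3/2}b+c(a+\mu+\delta b), \tag{29}$$
$$\frac1N\sum_i\mathcal E(x^i,u^i)\le c\alpha^{-2}(a+b+\mu)^2. \tag{30}$$

*Step 5: the average.* Averaging (1) gives
$$d\bar x=\hat{\mathbf A}\bar x\,dt+\frac1N\sum_i\big[Cx^i+Du^i+(\bar C+\bar D\hat K)\bar x\big]dW^i .$$
The $W^i$ are independent and $1/(N\alpha^2)=\delta^2$. The Itô isometry and (30) therefore imply
$$\|\bar x_t-e^{\hat{\mathbf A}t}\bar x_0\|_2\le c\delta(a+b+\mu),\qquad t\le T .$$
For small $\delta_0$, the term $c\delta\mu$ can be absorbed. Using (5), we conclude that
$$\mu\le cq+c\delta(a+b),\qquad \|q_T\|_2\le\theta^{3/2}q+c\delta(a+b+q). \tag{31}$$

*Step 6: the Lyapunov function.* Let $\mathsf a,\mathsf b,\mathsf q$ be the powers of order $2/3$ of $a,b,q$. Note that $\|\mathsf b_T\|_3=\|b_T\|_2^{2/3}$, and similarly for $\mathsf q_T$. From (28), (29) and (31),
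$$
\begin{aligned}
\|\mathsf q_T\|_3&\le\theta_1\mathsf q+\Delta,\\
\|\mathsf a_T\|_3&\le\theta_1\mathsf a+c\,\mathsf q+\Delta,\\
\|\mathsf b_T\|_3&\le\theta_1\mathsf b+c(\mathsf a+\mathsf q)+\Delta,
\end{aligned}\tag{32}
$$
where $\Delta=c\delta^{2/3}(\mathsf a+\mathsf b+\mathsf q)$.

Set $V=\mathsf b+\Gamma\mathsf a+\Gamma^2\mathsf q$ with $\Gamma\ge1$. Then
$$\|V(X_T)\|_3\le\big(\theta_1+2c/\Gamma+3c\Gamma^2\delta^{2/3}\big)V(X_0).$$
Choose $\Gamma$ large and then $\delta_0$ small, so that this factor is at most some $\vartheta<1$.

In each period the construction depends in a Borel way on the starting state, and the new Brownian increments are independent of the past. Thus
$$EV(X_{jT})^3\le\vartheta^{3j}V(X_0)^3\le c\,\vartheta^{3j}|X_0|_N^2,$$
where the last step uses $a,b,q\le c|X_0|_N$. By (30) and (31),
$$E\sup_{jT\le t\le(j+1)T}|X_t|_N^2+E\int_{jT}^{(j+1)T}|U_t|_N^2dt\le c\alpha^{-2}EV(X_{jT})^3 .$$
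These two estimates prove admissibility and (12).

For the last assertion, the pair $e^{rt/2}(X_t,U_t)$ solves (1) with $A+\frac r2I$ in place of $A$, and this rescaling preserves sparsity. Apply the result just proved to the shifted system. ∎

## Appendix C: Proof of Theorem 2

We need a martingale inequality whose constant is independent of $N$. Its proof uses the classical argument of Garsia and Neveu for increasing processes [16].

**Lemma 2.** Let $M^1,\dots,M^N$ be continuous real martingales that start at zero and are bounded in $L^2$. Put
$$R_s=\frac1N\sum_i\langle M^i\rangle_s^{1/4},\qquad S=\frac1N\sum_i|M^i_\infty| .$$
Then $ER_\infty^4\le cES^2$ with a numerical constant $c$.

*Proof.* For one such martingale, the Burkholder–Davis–Gundy inequality with exponent $1/2$ and Doob's weak $L^1$ inequality [17] give
$$E\langle M\rangle_\infty^{1/4}\le cE\sup_s|M_s|^{1/2}\le2c\,(E|M_\infty|)^{1/2}. \tag{33}$$
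Apply (33), conditionally on $\mathcal F_s$, to $M^i_{s+\cdot}-M^i_s$. Subadditivity of the fourth root and concavity of the square root yield
$$E_s(R_\infty-R_s)\le\frac cN\sum_i\big(E_s|M^i_\infty|\big)^{1/2}\le c\,(E_sS)^{1/2}.$$
Let $Y=c\sup_s(E_sS)^{1/2}$, using right-continuous versions of the conditional expectations. Doob's $L^2$ inequality gives $EY^4\le cES^2$.

The process $R$ is continuous, adapted and increasing. By optional projection,
$$ER_\infty^4=12E\int_0^\infty(R_\infty-R_s)R_s^2\,dR_s\le12E\Big[Y\int_0^\infty R_s^2\,dR_s\Big]=4E(YR_\infty^3).$$
Since $ER_\infty^4<\infty$, Hölder's inequality gives $\|R_\infty\|_4\le4\|Y\|_4$. ∎

*Proof of Theorem 2.* Take both gains to be the feedback $f=-3\xi$, $g=-2y$. All eigenvalues of $\hat{\mathbf A}$ then equal $-1$. The second moments of $\xi,y,z$ for an isolated agent obey a triangular linear system with diagonal entries $-2$. Hence Assumption 1 holds.

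Suppose that a $k$-sparse control keeps $E|X_t|_N^2$ bounded. Put $\nu(s)=E\sum_i|g^i_s|^2$. Since
$$\frac d{ds}E\sum_i|z^i_s|^2=-2E\sum_i|z^i_s|^2+\nu(s),$$
the integrals $\int_s^{s+1}\nu$ are bounded uniformly in $s$. Fix $t\ge0$.

*Step 1: the equation for $y$.* For $s\ge t$, define
$$M^i_s=\int_t^se^{-(l-t)}f^i_l\,dW^i_l,\qquad Y^i=\int_t^\infty e^{-(l-t)}g^i_l\,dl .$$
Then
$$e^{-(s-t)}y^i_s=y^i_t+\int_t^se^{-(l-t)}g^i_l\,dl+M^i_s .$$
The left side tends to zero in $L^2$. Thus $M^i$ is bounded in $L^2$, and
$$y^i_t=-E_tY^i,\qquad M^i_\infty=E_tY^i-Y^i. \tag{34}$$
Sparsity gives $\sum_i|g^i_l|\le\sqrt k\,(\sum_i|g^i_l|^2)^{1/2}$. With the notation of Lemma 2, started at time $t$, we get
$$ER_\infty^4\le cES^2\le cE\Big(\frac1N\sum_i|Y^i|\Big)^2\le\frac{ck}{N^2}\int_t^\infty e^{-(l-t)}\nu(l)\,dl. \tag{35}$$

*Step 2: the equation for $\xi$.* Put
$$H=\int_t^\infty e^{-2(l-t)}\bar z_l\,dl,\qquad \kappa_i=\int_t^\infty e^{-2(l-t)}\mathcal I_{\{f^i_l\ne0\}}\,dl .$$
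Because $e^{-2s}\xi^i_s\to0$ in $L^2$,
$$\xi^i_t+H=-\int_t^\infty e^{-2(l-t)}f^i_l\,dl .$$
The Cauchy–Schwarz inequality and sparsity give, almost surely,
$$|\xi^i_t+H|^2\le\kappa_i\langle M^i\rangle_\infty,\qquad \sum_i\kappa_i\le k/2 .$$

Let $\xi^*$ be the lower median of $\xi^1_t,\dots,\xi^N_t$, which is $\mathcal F_t$-measurable. Whatever the sign of $\xi^*+H$, at least $N/2$ indices satisfy $|\xi^i_t+H|\ge|\xi^*+H|$. At most $N/4$ indices satisfy $\kappa_i>2k/N$. Hence
$$R_\infty\ge\frac14\Big(\frac N{2k}|\xi^*+H|^2\Big)^{1/4}. \tag{36}$$

*Step 3: the equation for $z$.* Itô's formula for $e^{-2(l-t)}\bar z_l$ gives
$$3H=\bar z_t+\frac1N\sum_i\int_t^\infty e^{-2(l-t)}g^i_l\,dW^i_l .$$
Therefore
$$E|\xi^*+H|^2\ge E|H-E_tH|^2=\frac1{9N^2}\int_t^\infty e^{-4(l-t)}\nu(l)\,dl. \tag{37}$$

*Step 4: conclusion.* By (35)–(37), there is a numerical constant $c_*$ such that, for every $t\ge0$,
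$$\int_t^\infty e^{-4(l-t)}\nu(l)\,dl\le c_*\frac{k^2}N\int_t^\infty e^{-(l-t)}\nu(l)\,dl .$$
Multiply by $e^{-t/2}$ and integrate over $t\ge0$. Fubini's theorem gives
$$\frac27\int_0^\infty e^{-l/2}(1-e^{-7l/2})\nu(l)\,dl\le2c_*\frac{k^2}N\int_0^\infty e^{-l/2}(1-e^{-l/2})\nu(l)\,dl .$$
Both integrals are finite, and the integral on the right does not exceed the integral on the left.

If $7c_*k^2<N$, it follows that $\nu=0$ almost everywhere. Then (34) at $t=0$ forces $y^i_0=0$ for all $i$, contrary to the hypothesis. The theorem holds with $c_2=(7c_*)^{-1/2}$. ∎

## Appendix D: Proof of Theorem 3

For $N\le2$, apply $u^i=Kx^i$. Let $N\ge3$ and $\tau=\min\{\tau_0,h^2/(2N)\}$.

In each period, give the two agents with the largest starting norms the control of Lemma 1, case 1). Give every other agent the control of case 2), with disjoint windows in $[h,T]$. This control is $2$-sparse. Define
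$$S(X)=\sum_i|x^i|^2,\qquad F(X)=\sum_{i<j<l}\big(|x^i||x^j||x^l|\big)^{2/3}.$$

Given the starting state, the agents evolve independently during the period. Each moment of order $2/3$ contracts by the factor $\theta$, so
$$EF(X_T)\le\theta^3F(X_0).$$
Number the two largest agents $1$ and $2$. For $i\ge3$,
$$|x^i_0|^2\le\big(|x^1_0||x^2_0||x^i_0|\big)^{2/3}.$$
Thus (8) and (9) imply
$$ES(X_T)\le\theta^3S(X_0)+c\tau^{-2}F(X_0).$$
Iterating these two inequalities gives
$$ES(X_{jT})\le\theta^{3j}S(X_0)+c\tau^{-2}j\,\theta^{3(j-1)}F(X_0).$$
The bounds on $\mathcal E$ in Lemma 1 extend the exponential decay to all times and show that $J_N<\infty$. Example 2 proves the last assertion. ∎

## Appendix E: Proof of Theorem 4

*Necessity.* An $\alpha$-stabilizable system is $1$-stabilizable. Assumption 1 then follows from the results quoted after Definition 2.

*Sufficiency.* Set $u=0$ on $[0,T)$. At the start of every later period the current $\sigma$-field $\mathcal G$ is atomless.

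Consider one such period with a budget $\alpha$. Move its starting time to zero, and assume that $x_0$ is not almost surely zero. Put
$$a=(E|x_0|^{2/3})^{3/2},\qquad b=\alpha\|x_0\|_2,\qquad q=\big[(Ex_0)'\Pi Ex_0\big]^{1/2},$$
$$L=\alpha^{-3/2}a,\qquad \rho=(|x_0|/L)^{2/3},\qquad \mathcal L=\{\rho>4\}.$$
Then $E\rho=\alpha$ and $\mathcal P(\mathcal L)\le\alpha/4$.

Let $\eta$ solve (6) from $x_0$. Use the control of Lemma 1, case 1), on $\mathcal L$, and use $v=0$ on $\{x_0=0\}$. Elsewhere use the pulse control with $\tau=\tau_0\rho/4$.

To place the window, choose a $\mathcal G$-measurable $t_0$ that is uniform on $[h,h+h^2/2]$ conditionally on each non-null event $\mathcal L^c\cap\{2^{-l-1}<\tau\le2^{-l}\}$. This is possible because $\mathcal G$ is atomless. A given time then belongs to the window with probability at most
$$8E(\tau\mathcal I_{\mathcal L^c})/h^2\le\alpha/2 .$$

Choose $F\in\mathcal G$ with $\mathcal P(F)=\varepsilon\alpha$, where $\varepsilon\le1/4$. Set
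$$u_t=v_t+\mathcal I_Fw_t,\qquad w_t=\frac{\hat Ke^{\hat{\mathbf A}t}Ex_0-Ev_t}{\varepsilon\alpha}.$$
Then $\mathcal P(u_t\ne0)\le\alpha$. Taking expectations in (14) shows that $Ex_t=e^{\hat{\mathbf A}t}Ex_0$, so $q_T\le\theta^{3/2}q$.

Lemma 1, applied conditionally on $\mathcal G$, gives
$$E|\eta_T|^{2/3}\le\theta a^{2/3},\qquad \alpha^2E(|\eta_T|^2\mathcal I_{\mathcal L})\le\theta^3b^2,$$
$$\mathcal E(\eta\mathcal I_{\mathcal L^c},v\mathcal I_{\mathcal L^c})\le c\alpha L^2=c\alpha^{-2}a^2 .$$
As in Step 3 of Appendix B,
$$|E(v_t\mathcal I_{\mathcal L^c})|^2\le\alpha E(|v_t|^2\mathcal I_{\mathcal L^c}),$$
$$|E(v_t\mathcal I_{\mathcal L})|\le c|E(x_0\mathcal I_{\mathcal L})|\le c(q+\alpha L).$$
Hence $\varpi=\alpha^{3/2}(\int_0^T|w_t|^2dt)^{1/2}$ satisfies $\varpi\le c\varepsilon^{-1}(a+q)$.

The functions $w_t$, $Ex_t$ and $Eu_t$ are deterministic. The conditional form of (16) therefore gives
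$$E\Big[\sup_{t\le T}|x_t-\eta_t|^2\,\Big|\,\mathcal G\Big]\le c\big(q^2+\mathcal I_F\alpha^{-3}\varpi^2\big).$$
In particular, with $c$ independent of $\varepsilon$,
$$E|x_T-\eta_T|^{2/3}\le c\varepsilon^{1/3}a^{2/3}+cq^{2/3}.$$

Fix $\varepsilon$ as in Step 4 of Appendix B. The estimates above give the three inequalities (32), now for deterministic quantities and with $\Delta=0$. Thus there are $\Gamma$ and $\vartheta\in(0,1)$, independent of $\alpha$, such that $V=b^{2/3}+\Gamma a^{2/3}+\Gamma^2q^{2/3}$ satisfies
$$V_T\le\vartheta V_0,\qquad \mathcal E(x,u)\le c\alpha^{-2}V_0^3. \tag{38}$$

Return to the original time axis and define $r>0$ by $\vartheta=e^{-rT}$. On $[jT,(j+1)T)$, $j\ge1$, use the budget $\alpha_j=\alpha e^{-r(j+1)T}$.

Lowering the budget does not increase $V$. By (38), the value of $V^3$ at the start of period $j$ is therefore at most $ce^{-3rjT}E|x_0|^2$. The value of $\mathcal E(x,u)$ on that period is at most
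$$c\,\alpha_j^{-2}e^{-3rjT}E|x_0|^2\le c\,\alpha^{-2}e^{-rjT}E|x_0|^2 .$$
This proves (15).

*Sharpness.* Consider (13) with $Ez_t$ in place of $\bar z_t$ and with $x_0=(1,0,0)'$. Then $Ez_t=0$ for all $t$.

We may assume $J<\infty$, so that $E|x_s|^2\to0$ along some sequence $s\to\infty$. Put $M_s=\int_0^se^{-l}f_l\,dW_l$. The first two equations of the system give
$$\int_0^\infty e^{-2l}f_l\,dl=-1,\qquad M_\infty=-\int_0^\infty e^{-l}g_l\,dl .$$
Let $\kappa=\int_0^\infty e^{-2l}\mathcal I_{\{f_l\ne0\}}dl$. Then $E\kappa\le\alpha$, and the Cauchy–Schwarz inequality gives $\kappa\langle M\rangle_\infty\ge1$.

Also $E|g_l|\le\sqrt\alpha\,\|g_l\|_2$, so $E|M_\infty|\le\sqrt{\alpha J}$. Jensen's inequality and (33) yield
$$\alpha^{-1/4}\le E\kappa^{-1/4}\le E\langle M\rangle_\infty^{1/4}\le c(\alpha J)^{1/4}.$$
Hence $J\ge c^{-4}\alpha^{-2}$. ∎
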